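# Second-Order Accurate Confidence Limits for Survey Means with Nearest Neighbor Imputation on a Scalar Covariate

Claude

*Autonomous unpublished manuscript*

*Abstract:* The mean of a survey variable completed by nearest neighbor imputation (NNI) is known to be asymptotically normal. We obtain the next term of the approximation. The setting is matching on one continuous covariate, with covariate-dependent response probabilities bounded away from zero, finitely many large imputation classes, and an unclustered noninformative design with bounded relative weights. The NNI mean has a one-term Edgeworth expansion if the regression function has bounded variation, six moments are finite, and a conditional nonlattice condition holds. So does the studentized mean, given eight moments and conditional second and third moments of bounded variation. For calibrated weights, a positive continuous covariate density and a continuous response probability, inversion gives confidence limits with one-sided coverage error $o(n^{-1/2})$. The error is $O(n^{-1})$ up to a logarithmic factor under Cramér's condition, twelve moments, Lipschitz conditions and a density bounded away from zero. The limits need no resampling or tuning parameter. The target may be the superpopulation mean, or the finite population mean when the sampling fraction is bounded away from one.

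*Key words and phrases:* Coverage error, Edgeworth expansion, hot deck, matching estimator, sampling fraction, skewness.

## 1. Introduction

Suppose that a covariate $x$ is recorded for all $n$ units of a sample, while the variable of interest $y$ is recorded only for respondents. Nearest neighbor imputation (NNI) gives each nonrespondent the $y$-value of the respondent closest to it in $x$ within its imputation class. The weighted mean of the completed data is the NNI sample mean $\hat\mu$.

Chen and Shao (2000, 2001) proved that $\hat\mu$ is consistent and studied jackknife estimators of its variance. The main theorem of Shao and Wang (2008) states that $\hat\mu$ is asymptotically normal. It justifies the interval

$$\text{NNI sample mean}\ \pm\ \text{normal percentile}\times\text{standard error}.\tag{1}$$

Abadie and Imbens (2006) proved normality for the closely related matching estimators. Later work treats general survey parameters (Yang and Kim (2019)), the limiting variance in any dimension (Chen and Han (2026)), the matching bias (Viel, Truquet and Yamane (2025)), and mass imputation with nonnegligible sampling fractions (Liu, Li and Wu (2026)). The naive bootstrap is inconsistent (Abadie and Imbens (2008)), while the weighted bootstrap of Otsu and Rai (2017) is valid to first order.

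Closest to our work are the bounds on the error of the normal approximation given by Shi, Bhattacharjee, Balasubramanian and Polonik (2024) for matching estimators, and by Lachièze-Rey, Schulte and Yukich (2019) for general nearest neighbor statistics. These bounds are at best of order $n^{-1/2}$. For skewed data no normal approximation can do better, and repeated use of donors can increase the skewness considerably.

With complete data, the $n^{-1/2}$ term is identified by an Edgeworth expansion and can then be removed. See Hall (1983, 1992) and, for surveys, Babu and Singh (1985) and Mirakhmedov, Jammalamadaka and Ekström (2015). We know of no published expansion for NNI or for matching with a fixed number of matches. The classical theory does not apply, because each donor carries a random weight that depends on its neighbors and does not stabilize as $n$ grows.

After fixing notation in Section 2, we sharpen the theorem of Shao and Wang to an Edgeworth expansion in Section 3, for both the standardized and the studentized mean. These results need moment, bounded variation and nonlattice conditions. In Section 4 we estimate the coefficients. With calibrated weights and additional smoothness, this reduces the one-sided coverage error to $o(n^{-1/2})$, and under stronger conditions to nearly $n^{-1}$. Section 5 evaluates the coefficients for equal weights, and Section 6 discusses limitations. Technical proofs are in the Appendix.

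## 2. Notation and Assumptions

A population of $M$ units is divided into a fixed number $K$ of imputation classes of sizes $M_k$. The sample $\mathcal S$ has size $n$, its part $\mathcal S_k$ in class $k$ has size $n_k$, and $w_i$ is the survey weight. The response indicator is $a_i$. Limits are taken along a sequence of populations and samples with $n\to\infty$.

**Assumption A.** The triples $(x_i,y_i,a_i)$ are independent, with a fixed distribution in each class, under which $a$ and $y$ are independent given $x$. The sample and the weights are independent of the triples. Imputation is done within classes.

In class $k$, let $p_k(x)$ be the response probability. Let $\mu_k(x)$, $v_k(x)$ and $\gamma_k(x)$ be the conditional mean, variance and third central moment of $y$, and let $\mu_k$ be its unconditional mean.

**Assumption B.** In each class, $x$ is real with a continuous distribution function, $p_k(x)\ge p_0>0$, and $\mu_k(x)$ has bounded variation on the line.

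This is weaker than Assumption B of Shao and Wang (2008), which asks for continuous densities, a continuous response probability and a Lipschitz regression function. Studentization uses one more assumption.

**Assumption C.** The functions $v_k(x)$ and $\gamma_k(x)$ have bounded variation on the line.

The target $\theta$ is either $\mu=\sum_kM_k\mu_k/M$ or the finite population mean $\bar Y$. Put $f=0$ in the first case and $f=n/M$ in the second. With $u_i=nw_i/M$, we assume throughout that, for a constant $b$,

$$0<u_i\le b\ \ (i\in\mathcal S),\qquad n_k\ge n/b,\qquad n^{-1}\sum_{i\in\mathcal S}u_i\ge f+1/b.\tag{2}$$

The weights are *calibrated* if $\sum_{i\in\mathcal S_k}w_i=M_k$ for all $k$. This holds after poststratification, and under stratified simple random sampling when classes are unions of strata. The last inequality in (2) then says only that $f$ is bounded away from one.

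All probabilities are conditional on the sample and its weights, and all remainders are uniform over samples satisfying (2). Coverage statements therefore hold unconditionally if (2) fails with design probability $O(n^{-1})$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\tilde O(r_n)$ means $O(r_n\log^Cn)$.

Let $\varphi_{k,x}$ be the conditional characteristic function of $y$. We consider three increasingly strong conditions. Each is required only for $x$ in some set of positive probability in each class.

- **(N0)** $v_k(x)>0$.
- **(N1)** $|\varphi_{k,x}(s)|<1$ for all $s\ne0$ (the nonlattice condition).
- **(N2)** $\limsup_{|s|\to\infty}|\varphi_{k,x}(s)|<1$ (Cramér's condition).

Condition (N2) holds if the conditional law has an absolutely continuous component, so a point mass at zero is allowed. Two further conditions serve to remove the matching bias and to evaluate limits.

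- **(D1)** In each class, $x$ has a density $q_k$ that vanishes outside an open interval. On that interval $q_k$ is positive, and $q_k$ and $p_k$ are continuous.
- **(D2)** In addition, the interval is bounded, and on it $q_k$ is bounded away from zero and $q_k(x)$, $p_k(x)$ and $\mu_k(x)$ are Lipschitz.

For $j\in\mathcal S$, let $j_1,j_2,j_3$ be the three respondents of its class nearest to $x_j$, in order of distance. Thus $j_1=j$ for a respondent, and otherwise $j_1$ is the donor. If a class has fewer than three respondents, we formally put $j_1=j_2=j_3=j$ for all its units. This event has exponentially small probability, so the procedure actually used on it affects none of the distributional results.

For a unit $i$ of class $k$, write $m_i=\mu_k(x_i)-\mu_k$, $e_i=y_i-\mu_k(x_i)$, $v_i=v_k(x_i)$ and $\gamma_i=\gamma_k(x_i)$. For $i\in\mathcal S$, put

$$U_i=\sum_{j:\,j_1=i}u_j,\qquad c_i=u_i-f,\qquad d_i=U_i-f.$$

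Sums over units run over $\mathcal S$ unless indicated otherwise.

## 3. Edgeworth Expansions for Means

The NNI sample mean is $\hat\mu=M^{-1}\sum_jw_jy_{j_1}$. Let $\delta=M^{-1}\sum_k(\sum_{i\in\mathcal S_k}w_i-M_k)\mu_k$. This term is constant given the sample, and it is zero for calibrated weights. In the manner of Abadie and Imbens (2006), write

$$\sqrt n(\hat\mu-\theta-\delta)=Z+n^{-1/2}B,\qquad Z=Q_1+Q_2+Q_3,\tag{3}$$

where $B=\sum_ju_j(m_{j_1}-m_j)$ and

$$Q_1=\frac1{\sqrt n}\sum_ic_im_i,\qquad Q_2=\frac1{\sqrt n}\sum_id_ie_i,\qquad Q_3=-\frac f{\sqrt n}\sum_{i\notin\mathcal S}(m_i+e_i).$$

Define $\sigma_n^2=EZ^2$, $\kappa_n=\sqrt n\,EZ^3$ and $\beta_n=EB$.

**Lemma 1.** *Assume A, B, (N0) and $Ey^6<\infty$. Then $\sigma_n$, $1/\sigma_n$, $\kappa_n$ and $\beta_n$ are $O(1)$. Moreover, $\beta_n\to0$ under (D1), and $\beta_n=\tilde O(n^{-1/2})$ under (D2).*

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

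**Theorem 1.** *Assume A, B, (N0) and $Ey^6<\infty$. Then*

$$P\left\{\frac{\sqrt n(\hat\mu-\theta-\delta)}{\sigma_n}\le z\right\}=\Phi(z)-\frac{\phi(z)}{\sqrt n}\left\{\frac{\kappa_n(z^2-1)}{6\sigma_n^3}+\frac{\beta_n}{\sigma_n}\right\}+R_n(z),\tag{4}$$

*where $\sup_z|R_n(z)|$ is $O(n^{-1/2})$. It is $o(n^{-1/2})$ under (N1), and $\tilde O(n^{-1})$ under (N2).*

For calibrated weights and classes of size proportional to $n$, the first assertion already gives the normal limit of Shao and Wang (2008), with six moments in place of eight. For other weights, the unconditional law follows by averaging (4) over the design.

**Proof.** Put $F=Z+n^{-1/2}B$ and $\psi_0(t)=\exp(-\sigma_n^2t^2/2)$. The Appendix shows that, uniformly in $|t|\le\log^2n$,

$$Ee^{\mathrm itZ}=\psi_0(t)\{1+n^{-1/2}(\mathrm it)^3\kappa_n/6\}+\tilde O(n^{-1}),\tag{5}$$

$$E(Be^{\mathrm itZ})=\beta_n\psi_0(t)+\tilde O(n^{-1/2}),\qquad EB^2=\tilde O(1).\tag{6}$$

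It also shows that

$$\sup_{\log^2n\le|t|\le t_n}|Ee^{\mathrm itF}|=O(n^{-1}).\tag{7}$$

Here $t_n=s_0\sqrt n/b$, for some $s_0>0$ under (N0) and for every fixed $s_0>0$ under (N1). Under (N2), $t_n=n/\log^2n$.

Let $\Psi(\sigma_nz)$ be the right side of (4) without $R_n$. The Fourier–Stieltjes transform of $\Psi$ is

$$\psi(t)=\psi_0(t)[1+n^{-1/2}\{\mathrm it\beta_n+(\mathrm it)^3\kappa_n/6\}].$$

Since $\Psi'$ is bounded, Esseen's inequality (Feller (1971, Section XVI.3)) gives

$$\sup_s|P(F\le s)-\Psi(s)|\le\int_{|t|\le t_n}\frac{|Ee^{\mathrm itF}-\psi(t)|}{|t|}\,dt+\frac C{t_n},\tag{8}$$

with $C$ not depending on $s_0$. We have

$$|Ee^{\mathrm itF}-Ee^{\mathrm itZ}-\mathrm itE\{(F-Z)e^{\mathrm itZ}\}|\le t^2E(F-Z)^2/2.\tag{9}$$

By (5), (6) and (9), the numerator in (8) is $\tilde O(n^{-1})$ for $|t|\le\log^2n$. By (7), the same holds on the rest of the range. For $|t|\le1/n$ we use instead the bound $|t|E|F|+|\psi(t)-1|=|t|\tilde O(1)$. The integral is therefore $\tilde O(n^{-1})$. The three assertions follow, the second by letting $s_0\to\infty$ after $n\to\infty$. ∎

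We next estimate $\sigma_n^2$. As in Chen and Shao (2001) and Abadie and Imbens (2006), differences between neighboring respondents replace a regression fit. For $j\in\mathcal S_k$, put

$$h_j=f^2(M_k-n_k)/n_k,\qquad\tau_j=c_j^2+h_j,\qquad\omega_j=u_j(U_{j_1}-u_j),$$

and $s_j=(y_{j_1}-y_{j_2})(y_{j_1}-y_{j_3})$. By (2), $h_j$ and $\tau_j$ are bounded. With $\bar y_k=n_k^{-1}\sum_{j\in\mathcal S_k}y_{j_1}$, define

$$\hat\sigma^2=\frac1n\sum_k\sum_{j\in\mathcal S_k}\{\tau_j(y_{j_1}-\bar y_k)^2+\omega_js_j\},\qquad T=\frac{\sqrt n(\hat\mu-\theta-\delta)}{\hat\sigma}.\tag{10}$$

Let $G$ be $n\hat\sigma^2$ with each $\bar y_k$ replaced by $\mu_k$, and let $\lambda_n=n^{-1/2}\operatorname{Cov}(Z,G)$.

**Lemma 2.** *Assume A–C, (N0) and $Ey^8<\infty$. Then $EG=n\sigma_n^2+\tilde O(1)$ and $\operatorname{Var}G=\tilde O(n)$. Outside an event of probability $O(n^{-1})$, we have $G-EG=\tilde O(\sqrt n)$ and $n\hat\sigma^2-G=\tilde O(1)$.*

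In particular, $\lambda_n=\tilde O(1)$ and $P(\hat\sigma^2\le0)=O(n^{-1})$. Any convention may be used when $\hat\sigma^2\le0$.

**Theorem 2.** *Assume A–C, (N1) and $Ey^8<\infty$. Put $J_n(z)=\{3\lambda_nz^2-\kappa_n(z^2-1)\}/(6\sigma_n^3)$. Then, uniformly in $z$,*

$$P(T\le z)=\Phi(z)+n^{-1/2}\phi(z)\{J_n(z)-\beta_n/\sigma_n\}+o(n^{-1/2}).\tag{11}$$

*Under (N2) the remainder is $\tilde O(n^{-1})$.*

**Proof.** For $|\zeta|\le C\log n$, let $F_\zeta=Z+n^{-1/2}B-\zeta(G-EG)/n$. The Appendix proves (7) for $F_\zeta$, uniformly in $\zeta$. It also proves that, uniformly in $|t|\le\log^2n$,

$$E\{(G-EG)e^{\mathrm itZ}\}=\mathrm it\sqrt n\,\lambda_n\psi_0(t)+\tilde O(1).\tag{12}$$

Since $E(F_\zeta-Z)^2=\tilde O(n^{-1})$, the argument (8)–(9) applies to $F_\zeta$, with $-n^{-1/2}(\mathrm it)^2\zeta\lambda_n\psi_0(t)$ added to $\psi(t)$. Hence, uniformly in $s$ and $\zeta$, and with the remainder of Theorem 1, $P(F_\zeta\le\sigma_ns)$ equals

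$$\Phi(s)+\frac{\phi(s)}{\sqrt n}\left\{\frac{\zeta\lambda_ns}{\sigma_n^2}-\frac{\kappa_n(s^2-1)}{6\sigma_n^3}-\frac{\beta_n}{\sigma_n}\right\}.\tag{13}$$

By Lemma 2, outside an event of probability $O(n^{-1})$,

$$\hat\sigma=\sigma_n+(G-EG)/(2n\sigma_n)+\tilde O(n^{-1}).$$

Take $|z|\le\log n$ and $\zeta=z/(2\sigma_n)$. Off the exceptional event, $\{T\le z\}$ lies between two events $\{F_\zeta\le\sigma_nz\pm r_n\}$ with a nonrandom $r_n=\tilde O(n^{-1})$. Because (13) has a bounded derivative in $s$, (11) follows for these $z$. For $|z|\ge\log n$ the expansion is within $O(n^{-1})$ of 0 or 1, so monotonicity completes the proof. ∎

## 4. Confidence Intervals for Means

To estimate $J_n$, we must account for the dependence between the covariates and the donor weights. Let $\Delta_j$ be the decrease in $\sum_id_i^2$ when unit $j$ is removed from the sample and the donors are reassigned, with $f$ and the other $u_i$ held fixed. It is computed from the units near $j$. For $j\in\mathcal S_k$, put

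$$A_{j1}=\prod_{r=1}^3(y_{j_r}-\bar y_k),\qquad A_{j2}=\tfrac12(y_{j_3}-\bar y_k)(y_{j_1}-y_{j_2})^2,\qquad A_{j3}=(y_{j_1}-y_{j_2})s_j.$$

These stand in for $m_j^3$, $m_jv_j$ and $\gamma_j$. Define

$$\hat\kappa=\frac1n\sum_j\left[(c_j^3-fh_j)A_{j1}+3(c_j\Delta_j-fh_j)A_{j2}+(d_j^3-fh_j)A_{j3}\right],$$

$$\hat\lambda=\frac1n\sum_j\left[c_j\tau_jA_{j1}+\{c_j(\Delta_j+h_j)+2\tau_jd_{j_1}\}A_{j2}+(\tau_j+\omega_j)d_{j_1}A_{j3}\right].$$

**Lemma 3.** *Under the conditions of Lemma 2, $|\hat\kappa-\kappa_n|+|\hat\lambda-\lambda_n|=\tilde O(n^{-1/6})$ outside an event of probability $\tilde O(n^{-2/3})$. If $Ey^{12}<\infty$, it is $\tilde O(n^{-1/2})$ outside an event of probability $O(n^{-1})$.*

Inverting (11) as in Hall (1983) leads to the confidence limit

$$\hat\theta(z)=\hat\mu-\frac{z\hat\sigma}{\sqrt n}+\frac{3\hat\lambda z^2-\hat\kappa(z^2-1)}{6n\hat\sigma^2}.\tag{14}$$

For $z>0$, the interval $[\hat\theta(z),\hat\theta(-z)]$ is a translate of $\hat\mu\pm z\hat\sigma/\sqrt n$, so the correction costs nothing in length.

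**Theorem 3.** *Assume the conditions of Theorem 2, let the weights be calibrated, and fix $z$.*

*(i) If (D1) holds, then $P\{\theta\ge\hat\theta(z)\}=\Phi(z)+o(n^{-1/2})$.*

*(ii) If (D2) and (N2) hold and $Ey^{12}<\infty$, then $P\{\theta\ge\hat\theta(z)\}=\Phi(z)+\tilde O(n^{-1})$.*

*(iii) For $z>0$, the uncorrected interval $\hat\mu\pm z\hat\sigma/\sqrt n$ has total coverage $2\Phi(z)-1+o(n^{-1/2})$. Under (N2) the error is $\tilde O(n^{-1})$.*

**Proof.** Let $\hat J$ be $J_n$ with $\hat\sigma,\hat\kappa,\hat\lambda$ substituted. The event $\{\theta\ge\hat\theta(z)\}$ is $\{T\le z-n^{-1/2}\hat J(z)\}$. By Lemmas 1–3, $\hat J(z)-J_n(z)$ satisfies the bounds in Lemma 3. Off the exceptional event, our event therefore lies between

$$\{T\le z-n^{-1/2}J_n(z)\pm r_n\},$$

where $r_n$ is nonrandom. Both $r_n$ and the exceptional probability are $\tilde O(n^{-2/3})$ in case (i) and $\tilde O(n^{-1})$ in case (ii). By (11) and Taylor's formula, the probability is $\Phi(z)-n^{-1/2}\phi(z)\beta_n/\sigma_n$ up to the stated error. Lemma 1 disposes of $\beta_n$. Part (iii) holds because the $n^{-1/2}$ term in (11) is even in $z$. ∎

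Theorem 2 and Theorem 3(iii) also hold for the variance estimator (18) of Shao and Wang (2008), when $\theta=\mu$ and $w_i=M_k/n_k$ in class $k$. The coefficient $\lambda_n$ is then defined from that estimator. This is checked after the proof of Lemma 2.

## 5. The Size of the Correction

For one class, drop the index $k$ and let $m(x)=\mu(x)-\mu$. Put

$$\pi_2(x)=\frac3{2p(x)}-\frac{p(x)}2-1,\qquad\pi_3(x)=\frac3{p(x)^2}-3.$$

**Theorem 4.** *Assume the conditions of Theorem 2 and (D1), with $K=1$, $w_i=M/n$ and $f\to f_0<1$. Then*

$$\begin{aligned}
\sigma_n^2&\to(1-f_0)\operatorname{Var}(y)+E(v\pi_2),\\
\kappa_n&\to(1-f_0)(1-2f_0)E(y-\mu)^3+3(1-f_0)E(mv\pi_2)+E\{\gamma(\pi_3-3f_0\pi_2)\},\\
\lambda_n&\to(1-f_0)^2E(y-\mu)^3+3(1-f_0)E(mv\pi_2)+E\{\gamma(\pi_3-2f_0\pi_2)\}.
\end{aligned}$$

The proof is in the Appendix. For $f_0=0$, the variance is the one-sample form of Theorem 5 of Abadie and Imbens (2006). In that case $\kappa_n$ and $\lambda_n$ have a common limit $\kappa$, and with $\sigma=\lim\sigma_n$,

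$$P(T\le z)=\Phi(z)+\frac{\kappa}{6\sigma^3\sqrt n}(2z^2+1)\phi(z)+o(n^{-1/2}).\tag{15}$$

Thus each uncorrected limit has coverage error of exact order $n^{-1/2}$ whenever $\kappa\ne0$.

If $y$ is independent of $x$ and $p$ is constant, $\kappa/\sigma^3$ is the skewness of $y$ multiplied by $(1+\pi_3)/(1+\pi_2)^{3/2}$. Table 1 gives this multiplier and the leading error term in (15). The entries are values of the formula and are not simulated. At a response rate of 60%, the term is almost as large as the nominal tail probability of 2.5%.

**Table 1.** Exponentially distributed $y$, $n=200$, $z=1.96$.

| Response probability | 1.00 | 0.85 | 0.70 | 0.60 |
|---|---|---|---|---|
| Skewness multiplier | 1.00 | 1.39 | 1.72 | 1.94 |
| Leading error in each tail (%) | 1.2 | 1.7 | 2.1 | 2.3 |

## 6. Discussion

Condition (N1) cannot be dropped from the second assertion of Theorem 1. With binary $y$, equal weights and $\theta=\mu$, the variable $n\hat\mu$ is integer valued, so the distribution function in (4) has jumps of order $n^{-1/2}$. The power $n^{-1}$ under (N2) cannot be improved in general, since it is the order of the next Edgeworth term for complete data. We have not tried to remove the logarithms.

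The proofs use the ordering of a scalar covariate and the independence of units. They do not cover multivariate matching or cluster sampling. Nor do they give second-order results for quantiles, which involve lattice variables.

## Appendix

Let $\mathcal X=\{(x_i,a_i):i\in\mathcal S\}$. Given $\mathcal X$, the $y_i$ are independent, each with its conditional law given $x_i$. Put $H=\sum_id_i^2v_i$ and $\Gamma=\sum_id_i^3\gamma_i$. Conditioning on $\mathcal X$ and using the independence of $Q_3$ gives

$$n\sigma_n^2=EH+E\sum_j(\tau_jm_j^2+h_jv_j),\tag{A1}$$

$$n\kappa_n=E\Gamma+3\sqrt n\operatorname{Cov}(Q_1,H)+E\sum_j\{c_j^3m_j^3-fh_j(m_j^3+3m_jv_j+\gamma_j)\}.\tag{A2}$$

### A.1. Two auxiliary lemmas

We measure dependence by first and second differences, as Chatterjee (2008) did for normal approximation.

The *window* $\mathcal W_i$ consists of the sampled units $l$ in the class of $i$, including $i$, with at most three respondents of that class strictly between $x_i$ and $x_l$. Write $l\sim i$ if there are at most five. This relation is symmetric. Put $N_i=\#\{l:l\sim i\}$ and $L=\max_iN_i$.

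If $N_i>2s+1$ for an integer $s$, then the first $s$ units on one side of $i$ include at most five respondents. Given all $x$'s and $y$'s, units respond independently with probabilities at least $p_0$. Thus $N_i$ has a uniformly exponential conditional tail, and for $s\ge1$,

$$E(N_i^s\mid x,y)\le(Cs)^s,\qquad E(L^s\mid x,y)\le\{C(s+\log n)\}^s.\tag{A3}$$

Call $W=\sum_ig_i$ a *local sum of degree $r$* if $g_i$ is computed by a fixed rule from the labels and data in $\mathcal W_i$, and if, in every subsample,

$$|g_i|\le C|\mathcal W_i|^C\sum_{l\in\mathcal W_i}D_l,\qquad D_l=1+|y_l|^r+E(|y_l|^r\mid x_l).$$

The rule may involve nonrandom quantities, which are held fixed in subsamples.

The window $\mathcal W_j$ determines $j_1,j_2,j_3$, their values of $d$, and also $d_j$, $\omega_j$ and $\Delta_j$. Hence $G$ and $H$ are local of degree 2, and $\Gamma$ is local of degree 3. If $W$ is local, so is $E(W\mid\mathcal X)$, with the same degree.

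Let $\nabla_jW$ be $W$ minus its value on $\mathcal S\setminus\{j\}$. Removing a unit outside a window does not change that window. After at most two removals, $\mathcal W_i$ is still contained in $\{l:l\sim i\}$. So $\nabla_jg_i=0$ unless $j\sim i$, and $\nabla_j\nabla_lg_i=0$ unless both $j\sim i$ and $l\sim i$. If $\bar g_i$ bounds $|g_i|$ after up to two removals, it follows that

$$\sum_j|\nabla_jW|\le2\sum_iN_i\bar g_i,\quad\sum_{j<l}|\nabla_j\nabla_lW|\le4L^2\sum_i\bar g_i,\quad\sum_j(\nabla_jW)^2\le4L^2\sum_i\bar g_i^2.\tag{A4}$$

If $g$ has bounded variation in each class, then

$$\sum_i\max_{l\sim i}|g(x_l)-g(x_i)|\le CL,\tag{A5}$$

because each increment between consecutive sample points is counted at most $L$ times. Applying (A4) and (A5) to $B$ gives

$$|B|+\sum_j|\nabla_jB|+\sum_{j<l}|\nabla_j\nabla_lB|\le CL^3.\tag{A6}$$

**Lemma A1.** *Let $W$ be a local sum of degree $r$.*

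*(a) If $E|y|^r<\infty$, then $E|W|+\sum_jE|\nabla_jW|+\sum_{j<l}E|\nabla_j\nabla_lW|=\tilde O(n)$.*

*(b) If $E|y|^{2r}<\infty$, then $\operatorname{Var}W=\tilde O(n)$.*

*(c) If $E|y|^{4r}<\infty$, then $W-EW=\tilde O(\sqrt n)$ outside an event of probability $O(n^{-1})$.*

**Proof.** Part (a) follows from (A3) and (A4) with $\bar g_i=CL^C\sum_{l\sim i}D_l$.

For the rest we use a moment inequality of the type in Boucheron, Bousquet, Lugosi and Massart (2005). Number the sampled units, and let $\mathcal F_j$ be generated by the first $j$ of them. Since $W-\nabla_jW$ does not involve unit $j$, the martingale differences of $W$ are $E(\nabla_jW\mid\mathcal F_j)-E(\nabla_jW\mid\mathcal F_{j-1})$.

For $s\ge2$, the $L_s$ norm of a martingale is at most $s$ times that of its square function (Burkholder (1988)). The dual form of Doob's inequality states that $\|\sum_jE(Y_j\mid\mathcal F_j)\|_{s/2}\le(s/2)\|\sum_jY_j\|_{s/2}$ for $Y_j\ge0$ and any filtration. Together with (A4), these give

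$$\|W-EW\|_s^2\le2s^3\Big\|\sum_j(\nabla_jW)^2\Big\|_{s/2}\le Cs^3\Big\|L^C\sum_lD_l^2\Big\|_{s/2}.\tag{A7}$$

Taking $s=2$ proves (b).

For (c), let $W'=\sum_ig_i1\{\max_{l\in\mathcal W_i}D_l\le\sqrt n\}$. Markov's inequality gives $P(W\ne W')=O(n^{-1})$. Also,

$$E|W-W'|\le CE\Big[L^C\sum_lD_l1\{D_l>\sqrt n\}\Big]=\tilde O(\sqrt n).$$

Inequality (A7) holds for $W'$ with $\Sigma=\sum_l\min(D_l^2,n)$ in place of $\sum_lD_l^2$. We have $Ee^{\Sigma/n}\le\prod_l(1+2ED_l^2/n)\le C$, so $\|\Sigma\|_s\le Csn$. With $s=\log n$, (A3) and Hölder's inequality yield $\|W'-EW'\|_s=\tilde O(\sqrt n)$. The probability that $|W'-EW'|$ exceeds $e$ times this norm is at most $e^{-s}=1/n$. ∎

**Lemma A2.** *Let $V_1,V_2,\ldots$ be finitely many independent variables, and let $\xi_j$ be a centered function of $V_j$ with a finite fourth moment. Put $Q=\sum_j\xi_j$, $\ell_r=\sum_jE|\xi_j|^r$ and $\bar\xi_j=|\xi_j|+\|\xi_j\|_2$.*

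*(a) We have $|Ee^{\mathrm itQ}-e^{-t^2EQ^2/2}|\le C|t|^3\ell_3$ and*

$$\big|Ee^{\mathrm itQ}-e^{-t^2EQ^2/2}\{1+(\mathrm it)^3EQ^3/6\}\big|\le C(t^4\ell_4+t^6\ell_3^2).$$

*(b) Let $W,W_j,W_{jl}$ be square integrable functions of the $V$'s. Suppose that $W-W_j$ is free of $V_j$, and that $W-W_{jl}$ is the sum of a term free of $V_j$ and a term free of $V_l$. Then*

$$\big|E\{(W-EW)e^{\mathrm itQ}\}-\mathrm it\operatorname{Cov}(W,Q)Ee^{\mathrm itQ}\big|\le t^2E\Big\{\sum_j|W_j|\bar\xi_j^2+\sum_{j<l}|W_{jl}|\bar\xi_j\bar\xi_l\Big\}.$$

**Proof.** Expanding a product according to the first two indices at which $\eta$ is chosen gives

$$\prod_j(\alpha_j+\eta_j)=\prod_j\alpha_j+\sum_j\eta_j\prod_{l\ne j}\alpha_l+\sum_{j<l}\eta_j\eta_l\Pi_{jl},\tag{A8}$$

where $\Pi_{jl}=\prod_{s<l,\,s\ne j}\alpha_s\prod_{s>l}(\alpha_s+\eta_s)$. In both applications below, $|\Pi_{jl}|\le1$.

(a) Take $\alpha_j=\exp(-t^2E\xi_j^2/2)$ and $\eta_j=Ee^{\mathrm it\xi_j}-\alpha_j$. Taylor's formula gives

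$$|\eta_j|\le C|t|^3E|\xi_j|^3,\qquad|\eta_j-(\mathrm it)^3E\xi_j^3/6|\le Ct^4E\xi_j^4.$$

The first claim follows by telescoping. The second follows from (A8), because $(1-\alpha_j)|E\xi_j^3|\le|t|\|\xi_j\|_2E|\xi_j|^3\le|t|E\xi_j^4$.

(b) Take $\alpha_j=Ee^{\mathrm it\xi_j}$ and $\eta_j=e^{\mathrm it\xi_j}-\alpha_j$. Multiply (A8) by $W$ and take expectations. The $\eta_j$ are centered, and $\Pi_{jl}$ is free of $V_j$ and $V_l$. We may therefore replace $W$ by $W_j$ in the single sum and by $W_{jl}$ in the double sum. Likewise, $\operatorname{Cov}(W,Q)=\sum_jE(W_j\xi_j)$.

Now $|\eta_j|\le|t|\bar\xi_j$, which bounds the double sum. Also $|\eta_j-\mathrm it\xi_j|\le t^2\bar\xi_j^2/2$ and $|1-\alpha_j|\le|t|\|\xi_j\|_2$, so

$$\Big|\eta_j\prod_{l\ne j}\alpha_l-\mathrm it\xi_j\prod_l\alpha_l\Big|\le t^2\bar\xi_j^2.$$

This bounds the single sum. ∎

### A.2. Proof of (7)

We condition so as to leave many independent summands, a device used for dependent sequences by Götze and Hipp (1983).

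If $0<v_k(x)<\infty$, then $\{1-|\varphi_{k,x}(s)|\}/s^2\to v_k(x)/2$ as $s\to0$. By continuity in $s$ and a countable union over $c$ and $s_0$, there are sets $\mathcal A_k$ of positive probability on which

$$c\le v_k(x)\le1/c,\qquad|\varphi_{k,x}(s)|\le1-c\min(s^2,1)\quad(|s|\le s_0).\tag{A9}$$

This holds for some $s_0>0$ under (N0), for any prescribed finite $s_0$ under (N1), and for $s_0=\infty$ under (N2).

Let $I$ be the set of sampled units $i$ such that $c_i\ge1/(2b)$, $x_i$ lies in the set $\mathcal A_k$ of its class, and $i$ and its three immediate neighbors on each side all respond. By (2), at least $n/(2b^2)$ units meet the first requirement. By Hoeffding's inequality, at least $cn$ of them meet the second, except with exponentially small probability. Given the $x$'s, choose among these at least $c'n$ units that are centers of disjoint blocks of seven consecutive units. The blocks respond completely with probabilities at least $p_0^7$, independently. Hence $P(|I|<cn)\le Ce^{-cn}$.

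Let $i\in I$. If $i\in\{j_1,j_2,j_3\}$, then $j$ is within two places of $i$. Such a $j$ is a respondent lying between two respondents, so $U_j=u_j$ and $\omega_j=0$. Therefore $y_i$ enters $F_\zeta$ only through the additive term

$$n^{-1/2}c_iy_i-\zeta n^{-1}\tau_i(y_i-\mu_k)^2.$$

Condition on $\mathcal X$ and on all $y_l$ with $l\notin I$. These terms are then independent. By (A9), for $\log^2n\le|t|\le t_n$ and large $n$, the characteristic function of each has modulus at most

$$1-c\min(t^2/n,1)+C|t|n^{-1}\log n\le1-(c/2)\min(t^2/n,1).$$

Thus $|Ee^{\mathrm itF_\zeta}|\le\exp(-c\log^4n)+Ce^{-cn}$. This proves (7) for $F_\zeta$, and in particular for $F=F_0$. ∎

### A.3. Proof of Lemma 1

By (A1) and (A9), $n\sigma_n^2\ge E\sum_{i\in I}c_i^2v_i\ge cn$. For the upper bounds, note that $|d_i|\le CN_i$ and

$$\sqrt n\operatorname{Cov}(Q_1,H)=\sum_jc_jE(m_j\nabla_jH).\tag{A10}$$

By (A4), the absolute value of (A10) is at most $CE\sum_iN_i^3v_i$. Hence (A1)–(A3) show that $\sigma_n$ and $\kappa_n$ are bounded.

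For $\beta_n$, take $\mu_k(x)$ right-continuous, which changes it only on a null set. Let

$$X_k(s)=\#\{j\in\mathcal S_k:x_j<s\le x_{j_1}\}-\#\{j\in\mathcal S_k:x_{j_1}<s\le x_j\}.$$

By exchangeability within classes,

$$\beta_n=\sum_k\Big(n_k^{-1}\sum_{j\in\mathcal S_k}u_j\Big)\int EX_k(s)\,d\mu_k(s).$$

Only nonrespondents in the gap between respondents that contains $s$ contribute to $X_k(s)$. Their number has a geometric tail, so $EX_k(s)^2\le C$ and $\beta_n=O(1)$.

Under (D1), $X_k(s)=0$ outside the open interval. Inside it we use the local symmetry that underlies the bias bounds of Abadie and Imbens (2006) and Viel, Truquet and Yamane (2025). Suppose that $(s-\epsilon,s+\epsilon)$ lies in the interval. On this neighborhood, let $\underline q$ be the infimum of $q_k$, and let $\Omega$ be the sum of the oscillations of $q_kp_k$ and $q_k(1-p_k)$.

Replace each of these two functions, on the neighborhood, by its average with its reflection about $s$. This changes the law of the sample by at most $Cn\epsilon\Omega$ in total variation. Response probabilities remain at least $p_0$, so the bound on $EX_k(s)^2$ persists.

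The new law is invariant under reflecting all points of the neighborhood. Let $\mathcal E$ be the event that both halves of the neighborhood contain a respondent. Reflection preserves $\mathcal E$ and reverses the sign of $X_k(s)$ on it. So $X_k(s)1_{\mathcal E}$ has mean zero under the new law, and the Cauchy–Schwarz inequality gives

$$|EX_k(s)|\le C(n\epsilon\Omega)^{1/2}+C\exp(-cn\epsilon\underline q).$$

Take $\epsilon=r/n$, and let $n\to\infty$ and then $r\to\infty$. This shows that $EX_k(s)\to0$, so $\beta_n\to0$ by dominated convergence.

Under (D2), take $\epsilon=n^{-1}\log^2n$. The bound is then $\tilde O(n^{-1/2})$ uniformly in $s$, except within $\epsilon$ of the endpoints. Those two pieces have $|d\mu_k|$-measure $O(\epsilon)$. ∎

### A.4. Proofs of (5), (6) and (12)

Throughout, $|t|\le\log^2n$. Put $\chi=E(e^{\mathrm itQ_2}\mid\mathcal X)$ and $\chi_0=\exp\{-t^2EH/(2n)\}$.

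Apply Lemma A2(a) to $Q_2$ given $\mathcal X$. Its conditional variance and third moment are $H/n$ and $n^{-3/2}\Gamma$. The quantities $n^{3/2}\ell_3$ and $n^2\ell_4$ are local sums of degrees 3 and 4. By Lemma A1, $E\ell_3^2+E\ell_4=\tilde O(n^{-1})$, $E\Gamma=\tilde O(n)$, and $\operatorname{Var}H+\operatorname{Var}\Gamma=\tilde O(n)$. Expanding $\exp\{-t^2H/(2n)\}$ about $EH$, and using $H\ge0$, we obtain

$$\|\chi-\chi_0\|_2=\tilde O(n^{-1/2}),\tag{A11}$$

$$\Big\|\chi-\chi_0\Big\{1+\frac{(\mathrm it)^2(H-EH)}{2n}+\frac{(\mathrm it)^3E\Gamma}{6n^{3/2}}\Big\}\Big\|_1=\tilde O(n^{-1}).\tag{A12}$$

Let $\psi_1=\chi_0Ee^{\mathrm itQ_1}Ee^{\mathrm itQ_3}$. For the independent sum $Q_1+Q_3$ we have $\ell_3=O(n^{-1/2})$ and $\ell_4=O(n^{-1})$, since $Mf\le n$. Lemma A2(a) gives

$$\psi_1=\psi_0\{1+(\mathrm it)^3(EQ_1^3+EQ_3^3)/6\}+\tilde O(n^{-1})=\psi_0+\tilde O(n^{-1/2}).\tag{A13}$$

The summands of $Q_1$ are bounded by $Cn^{-1/2}$. Let $W$ be an $\mathcal X$-measurable local sum of degree 2. Lemma A2(b), with $W_j=\nabla_jW$ and $W_{jl}=\nabla_j\nabla_lW$, and Lemma A1(a) give

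$$E\{(W-EW)e^{\mathrm itQ_1}\}=\mathrm it\operatorname{Cov}(W,Q_1)Ee^{\mathrm itQ_1}+\tilde O(1).\tag{A14}$$

*Proof of (5).* We have $Ee^{\mathrm itZ}=E(e^{\mathrm itQ_1}\chi)Ee^{\mathrm itQ_3}$. By (A12), and (A14) with $W=H$, this equals

$$\psi_1\Big[1+(\mathrm it)^3\Big\{\frac{\operatorname{Cov}(H,Q_1)}{2n}+\frac{E\Gamma}{6n^{3/2}}\Big\}\Big]+\tilde O(n^{-1}).$$

Now use (A13) and (A2).

*Proof of (6).* By (A6), $EB^2=\tilde O(1)$ and $\operatorname{Cov}(B,Q_1)=n^{-1/2}\sum_jc_jE(m_j\nabla_jB)=\tilde O(n^{-1/2})$. Lemma A2(b) and (A6) then give $E\{(B-\beta_n)e^{\mathrm itQ_1}\}=\tilde O(n^{-1/2})$. By (A11), $E(Be^{\mathrm itZ})=\beta_n\psi_1+\tilde O(n^{-1/2})$, and (A13) finishes the proof.

*Proof of (12).* Write $G=\sum_jg_j$ and $G_0=E(G\mid\mathcal X)$, and put

$$G_1=\sqrt n\operatorname{Cov}(G,Q_2\mid\mathcal X)=\sum_j\sum_{l\in\{j_1,j_2,j_3\}}d_lE(g_je_l\mid\mathcal X).$$

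Then $G_0$ and $G_1$ are local sums of degrees 2 and 3. By (A11), Lemma A1(b) and (A14),

$$E\{(G_0-EG)e^{\mathrm itZ}\}=\mathrm it\operatorname{Cov}(G_0,Q_1)\psi_1+\tilde O(1).\tag{A15}$$

Next apply Lemma A2(b) to $G$ and $Q_2$ given $\mathcal X$. Take for $W_l$ the sum of the $g_j$ whose windows contain $l$, and for $W_{ll'}$ the sum of those whose windows contain both $l$ and $l'$. Here $\bar\xi_l\le CLn^{-1/2}(|e_l|+v_l^{1/2})$. The expectation of the error bound is therefore at most

$$t^2E\sum_j|g_j|\Big(\sum_{l\in\mathcal W_j}\bar\xi_l\Big)^2=\tilde O(1),$$

by (A3) and $Ey^4<\infty$. Consequently,

$$E\{(G-G_0)e^{\mathrm itZ}\}=\frac{\mathrm it}{\sqrt n}E(G_1\chi e^{\mathrm itQ_1})Ee^{\mathrm itQ_3}+\tilde O(1)=\frac{\mathrm it}{\sqrt n}(EG_1)\psi_1+\tilde O(1).\tag{A16}$$

The last step uses (A11), $EG_1=\tilde O(n)$ and $\operatorname{Var}G_1=\tilde O(n)$. Finally,

$$\sqrt n\,\lambda_n=\operatorname{Cov}(G_0,Q_1)+n^{-1/2}EG_1=\tilde O(\sqrt n).\tag{A17}$$

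Adding (A15) and (A16) and using (A13) proves (12). ∎

### A.5. Proofs of Lemmas 2 and 3

Write $W\approx W'$ if $|W-W'|\le CL^C$. Under Assumptions B and C, $m$, $v$ and $\gamma$ are bounded and satisfy (A5). Consider a sum over $j$ of polynomials in their values at units $l\sim j$, with coefficients bounded by $CL^C$. Up to $\approx$, all these values may be moved to $x_j$. A class with fewer than three respondents has at most $L$ units, so it may be ignored in such sums.

**Proof of Lemma 2.** We have

$$\sum_j\omega_jv_j\approx\sum_ju_jU_{j_1}v_{j_1}-\sum_ju_j^2v_j=\sum_j(U_j^2-u_j^2)v_j,$$

and similarly $\sum_jU_jv_j\approx\sum_ju_jv_j$. Hence $\sum_j\omega_jv_j\approx H-\sum_jc_j^2v_j$. Since $E(s_j\mid\mathcal X)=v_{j_1}+(m_{j_1}-m_{j_2})(m_{j_1}-m_{j_3})$, it follows that

$$G_0\approx\sum_j\{\tau_j(m_j^2+v_j)+\omega_jv_j\}\approx H+\sum_j(\tau_jm_j^2+h_jv_j).\tag{A18}$$

Comparison with (A1) gives the claim about $EG$. The claims about $\operatorname{Var}G$ and $G-EG$ follow from Lemma A1. Finally,

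$$n\hat\sigma^2-G=\sum_k\Big\{(\bar y_k-\mu_k)^2\sum_{j\in\mathcal S_k}\tau_j-2(\bar y_k-\mu_k)\sum_{j\in\mathcal S_k}\tau_j(y_{j_1}-\mu_k)\Big\}.$$

Both $n_k(\bar y_k-\mu_k)$ and the last inner sum are local of degree 1, with means $\tilde O(1)$ by (A5). By Lemma A1(c), they are $\tilde O(\sqrt n)$ outside an event of probability $O(n^{-1})$. ∎

*The estimator of Shao and Wang.* With $f=0$ and $w_i=M_k/n_k$, their variance estimator multiplied by $n^2$ is

$$\sum_k\frac{n_k}{n_k-1}\sum_{j\in\mathcal S_k}u_j^2(\check y_j-\bar y_k)^2,\qquad\check y_j=y_{j_1}+\epsilon_j\Big(y_{j_1}-\frac{y_{j_2}+y_{j_3}}2\Big).$$

Here $\epsilon_j\ge0$ solves $2\epsilon_j+3\epsilon_j^2/2=\nu_j+\nu_j^2$, where $\nu_j$ is the number of nonrespondents imputed from $j$. Define $G$ by replacing $\bar y_k$ with $\mu_k$. It is local of degree 2, and its $j$th term involves only the $y$-values of $j_1,j_2,j_3$. Moreover,

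$$G_0\approx\sum_ju_j^2\{m_j^2+(1+\nu_j+\nu_j^2)v_j\}\approx H+\sum_ju_j^2m_j^2,$$

which is (A18). The centering argument is unchanged, with $\check y_j$ in place of $y_{j_1}$. Since $\epsilon_j=0$ within two places of a unit of $I$, Section A.2 also applies. These are the only properties of $G$ used in proving Theorem 2.

**Proof of Lemma 3.** We have $\nabla_jH=\sum_{i\sim j}v_i\nabla_jd_i^2$ and $\Delta_j=\sum_{i\sim j}\nabla_jd_i^2$. By (A5) and (A10),

$$\sqrt n\operatorname{Cov}(Q_1,H)=E\sum_jc_j\Delta_jm_jv_j+\tilde O(1).\tag{A19}$$

Given $\mathcal X$, the covariance of $\sqrt nQ_2$ with $(y_{j_1}-\mu_k)^2$ is $d_{j_1}(2m_{j_1}v_{j_1}+\gamma_{j_1})$. Its covariance with $s_j$ is $d_{j_1}\gamma_{j_1}$ plus terms containing a factor $m_{j_1}-m_{j_2}$ or $m_{j_1}-m_{j_3}$. Thus

$$G_1\approx\sum_jd_{j_1}\{2\tau_jm_jv_j+(\tau_j+\omega_j)\gamma_j\}.$$

Insert this, (A18) and (A19) into (A17). By the Cauchy–Schwarz inequality, the error in (A18) has covariance $\tilde O(1)$ with $Q_1$. We obtain

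$$\lambda_n=\frac1nE\sum_j\left[c_j\tau_jm_j^3+\{c_j(\Delta_j+h_j)+2\tau_jd_{j_1}\}m_jv_j+(\tau_j+\omega_j)d_{j_1}\gamma_j\right]+\tilde O(n^{-1/2}).\tag{A20}$$

Similarly, (A2) and (A19) give

$$\kappa_n=\frac1nE\sum_j\left[(c_j^3-fh_j)m_j^3+3(c_j\Delta_j-fh_j)m_jv_j+(d_j^3-fh_j)\gamma_j\right]+\tilde O(n^{-1}).\tag{A21}$$

Let $\kappa^\circ$ and $\lambda^\circ$ be $\hat\kappa$ and $\hat\lambda$ with $\mu_k$ in place of $\bar y_k$. After this replacement, the conditional means of $A_{j1},A_{j2},A_{j3}$ are polynomials in the values of $m,v,\gamma$ at $j_1,j_2,j_3$. When these values are moved to $x_j$, the polynomials become $m_j^3$, $m_jv_j$ and $\gamma_j$. Hence $E\kappa^\circ-\kappa_n$ and $E\lambda^\circ-\lambda_n$ are $\tilde O(n^{-1/2})$.

Both $n\kappa^\circ$ and $n\lambda^\circ$ are local of degree 3. The first bound of the lemma therefore holds for $\kappa^\circ$ and $\lambda^\circ$ by Lemma A1(b) and Chebyshev's inequality. The second holds by Lemma A1(c).

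Finally, $\hat\kappa-\kappa^\circ$ and $\hat\lambda-\lambda^\circ$ are polynomials in the $\bar y_k-\mu_k$ without constant term. Their coefficients are $n^{-1}$ times local sums of degree at most 2. By Lemma A1, both differences are $\tilde O(n^{-1/2})$ outside an event of probability $O(n^{-1})$. ∎

### A.6. Proof of Theorem 4

Condition on $x_j=x$, write $p=p(x)$ and $\rho=(1-p)/p$, and multiply distances from $x$ by $nq(x)p$. By (D1), the other respondents and nonrespondents converge, in total variation on bounded sets, to independent Poisson processes of rates 1 and $\rho$. The variables $U_j$ and $\Delta_j$ are scale-invariant functions of the window and are bounded by $CN_j^3$. By (A3), their conditional moments converge boundedly to those of the Poisson model.

In that model, a respondent whose cell has length $\ell$ receives a Poisson number of recipients with mean $\rho\ell$. The cell of a respondent at the origin has half the total length of two independent unit exponential gaps, so $E\ell^r=(r+1)!/2^r$ (compare Lemma 1 of Shao and Wang (2008)). Therefore $EU_j=p(1+\rho)=1$, and

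$$EU_j^2=p(1+3\rho+\tfrac32\rho^2)=1+\pi_2,\qquad EU_j^3=p(1+7\rho+9\rho^2+3\rho^3)=1+\pi_3.$$

To find $E\Delta_j$, insert unit $j$ at the origin. A nonrespondent falls in a cell of mean length $3/2$, so it raises $\sum_iU_i^2$ by $3+3\rho$ on average.

A respondent replaces two cells, each of half the length of three exponential gaps, by three cells, each of half the length of two. The total length is unchanged, and the expected sum of squared lengths falls from 6 to $9/2$. A cell of length $\ell$ contributes $1+3\rho\ell+\rho^2\ell^2$ to the mean of $\sum_iU_i^2$. The mean increase is therefore $1-3\rho^2/2$.

Averaging the two cases gives $(1-p)(3+3\rho)+p(1-3\rho^2/2)=1+\pi_2$. The insertion also raises $\sum_iU_i$ and the sample size by one. Hence $E\Delta_j=(1-f_0)^2+\pi_2$ in the limit.

With equal weights, $c_j=\tau_j=1-f$, $h_j=f(1-f)$ and $\tau_j+\omega_j=d_{j_1}$. For $g$ of bounded variation and $r=1,2$, we also have $\sum_jd_{j_1}^rg(x_j)\approx\sum_jU_jd_j^rg(x_j)$. Substituting the moments above into (A1), (A20) and (A21) gives the three limits. ∎
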